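# Approximate Pure Equilibria of Latent Space Alignment Games over MIMO Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent space alignment game of Di Poce, Merluzzi, Calvanese Strinati and Di Lorenzo, $L$ links share a MIMO interference channel that is constant over $K$ channel uses. Each link minimizes a mean squared error weighted by its squared semantic singular values. When links choose whole precoders, a pure Nash equilibrium need not exist, and we ask how close to equilibrium the network can always come. We assume at most $N$ transmit antennas per link and a positive semantic weight for each signal dimension. For $K\ge N$, we prove that there is a pure profile at which no link can save more than a factor $3+2\sqrt2$ (7.66 dB) of its power by deviating. This holds for all channels, all weights and any number of links, and the factor cannot be lowered below $4/3$. For $K<N$, we obtain the factor $O(\min\{N/K,\log^2L\})$. If links scramble their channel uses privately, an exact equilibrium is guaranteed if and only if $K\ge N$. Finally, when links with equal weights must respond optimally, we determine for every semantic spectrum the exact regret that can be guaranteed to the other links.

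## I. Introduction

Semantic communication systems transmit learned features, and some features matter more to the receiver than others. In the framework of [1], their importance is measured by the singular values of the cross-covariance between the two latent spaces. Each link performs *semantic water-filling*: it sends its most important feature on its best channel eigenmode, the next feature on the next eigenmode, and so on. The eigenmodes depend on the interference, so the links play a game.

This matching is discontinuous. When two eigenvalues cross, two features exchange places, and the interference caused by the link can jump. The network may then have no equilibrium. It is natural to ask whether it still has an operating point that no link has much reason to leave.

**Related works.** The single-link solution is the weighted minimum mean squared error (MSE) design of [2]. If links maximize rate, the game is concave and always has a pure Nash equilibrium (NE) [3]. For the semantic game, [1] applies Rosen's theorem [4] to a reduced game in the power vectors. That argument does not cover the precoder game, where the eigenbases move with the other links' strategies (see Proposition 1). Non-existence of equilibria is known for the related problem of CDMA sequence adaptation, where stability is restored by changing the utilities [5], [6]. Approximate pure equilibria have been obtained by convexifying and rounding in large aggregative games, where each player has little influence [7]. We keep the original payoffs and allow arbitrarily strong interference. To our knowledge, no approximation guarantee was known in this setting.

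**Contributions.** Under assumptions A1–A3 below, we prove the following.

*i)* If each link applies a private random rotation across its channel uses, an exact pure NE exists for all channels and spectra if and only if $K\ge N$ (Theorem 1).

*ii)* In the original game with $K\ge N$, some pure profile is within a factor $3+2\sqrt2$ of equilibrium, in power, distortion and payoff. For every $K$, we give a factor that depends only on $N/K$ and $L$ (Theorem 2).

*iii)* If links with equal weights must respond optimally, we characterize every affine guarantee that can be given to the other links (Theorem 3). The optimal constants are explicit functions of the semantic spectrum (Corollary 1).

**Outline.** Sections II and III give the model and the problem. Section IV studies a convexified game, Section V proves the uniform bound, and Section VI derives the per-link thresholds. Section VII concludes.

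**Notation.** Eigenvalues are listed in nonincreasing order, and an *ordered eigenbasis* is an orthonormal eigenbasis in that order. If $Q$ consists of $K\times K$ blocks $Q_{tt'}$ indexed by channel uses, its time average is $\tau(Q)=K^{-1}\sum_tQ_{tt}$. For a Haar-distributed $T\in U(K)$, we have $\mathbb E[(T\otimes I)Q(T\otimes I)^H]=I_K\otimes\tau(Q)$. Link indices are dropped when one link is considered.

## II. System Model

There are $L\ge2$ links. Link $l$ has $N_l\le N$ transmit dimensions per channel use, and $n_l=KN_l$. Spatial null constraints, taken to be the same in every channel use, have been eliminated by projection as in [1, Sec. IV-B]. Noise variances and power budgets are absorbed into the channels. As in [1], we assume:

- **A1)** The channel from transmitter $j$ to receiver $l$ is $H_{jl}=I_K\otimes\bar H_{jl}$, and $\bar H_{ll}$ has full column rank $N_l$.
- **A2)** Latent vectors are white and independent across links. Transceivers are linear, and each link knows its channel and its interference covariance.
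- **A3)** The semantic cross-covariance $P_l$ has at least $n_l$ nonzero singular values.

The largest singular values $\sigma_{l,1}\ge\dots\ge\sigma_{l,n_l}>0$ form the *spectrum* $\sigma_l$. A link is *flat* if they are all equal.

A precoder $F_l$ has covariance $Q_l=F_lF_l^H$, with $\operatorname{tr}Q_l\le1$. The effective channel of link $l$ is

$$A_l=H_{ll}^HR_l^{-1}H_{ll},\qquad R_l=I+\sum_{j\ne l}H_{jl}Q_jH_{jl}^H.\tag{1}$$

With the Wiener equalizer, the link minimizes $\operatorname{tr}\{(I+F_l^HA_lF_l)^{-1}P_l^HP_l\}$. Rotating $F_l$ on the right does not affect the other links. By the trace rearrangement inequality, the best rotation gives, up to an additive constant, the *distortion*

$$D_l(Q_l,A_l)=\sum_{m=1}^{n_l}\frac{\sigma_{l,m}^2}{1+\gamma_m},\tag{2}$$

where the $\gamma_m$ are the eigenvalues of $Q_lA_l$. We therefore take $Q_l$ as the strategy. By A3, every $Q_l\succeq0$ is the covariance of a precoder. The payoff of [1] is $p_l=\|\sigma_l\|^2-D_l$.

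The function $D$ is continuous, and nonincreasing in both arguments in the Loewner order. With $\Sigma=\operatorname{diag}(\sigma)$ and $n\times n$ matrices $F,G$, the Wiener formula gives

$$D(Q,A)=\min_{FF^H=Q}\ \min_G\ \big\{\|\Sigma-GF\|_F^2+\operatorname{tr}(GA^{-1}G^H)\big\}.\tag{3}$$

**Semantic water-filling.** Let $A$ have eigenvalues $\lambda_m$. The same trace inequality gives $\operatorname{tr}Q\ge\sum_m\gamma_m/\lambda_m$. Hence $D^*(A)=\min_QD(Q,A)$ is the minimum of $\sum_m\sigma_m^2/(1+\lambda_m\varphi_m)$ over power allocations $\varphi$. The minimizer is unique, and so it is continuous in $A$. It is given by [1], [2]

$$1+\lambda_m\varphi_m=\frac{\max(\sigma_m,\theta_m)}{\theta_m},\qquad\theta_m=\sqrt{\mu/\lambda_m},\tag{4}$$

where $\mu>0$ is chosen so that $\sum_m\varphi_m=1$. The matrix $V\operatorname{diag}(\varphi)V^H$ is a best response for every ordered eigenbasis $V$.

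At a given profile, we write $D_l^*=D_l^*(A_l)$ and $p_l^*=\|\sigma_l\|^2-D_l^*$.

## III. Problem Formulation

We measure the incentive to deviate by the power that a deviation could save.

**Definition.** For $C\ge1$, a profile is a *$C$-equilibrium* if

$$D_l(Q_l,A_l)\le D_l^*(A_l/C)\quad\text{for all }l.\tag{5}$$

Thus no link can lower its distortion using only a fraction $1/C$ of its budget. A $1$-equilibrium is an NE. By (2), every $C$-equilibrium satisfies $D_l\le CD_l^*$ and $p_l^*\le Cp_l$, so it is also an approximate NE in both usual multiplicative senses.

Some tolerance is needed even in very small networks.

**Proposition 1.** *For every $C<4/3$, there is a game of three single-antenna links, with $K=2$ and identical spectra, that has no $C$-equilibrium.*

*Proof.* See Appendix A. ∎

The set of games that have a $C$-equilibrium is closed, by compactness. The example therefore survives small perturbations of all channels and spectra.

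## IV. The Convexified Semantic Game

### A. A fixed point of time averages

Consider an effective channel $I_K\otimes\bar A$, with water-filling allocation $\varphi$. The mean power on the $r$-th spatial mode is

$$\bar\varphi_r=\frac1K\sum_{t=1}^K\varphi_{(r-1)K+t}.$$

Let $\mathcal C_l(\bar A)$ be the convex hull of the matrices $V\operatorname{diag}(\bar\varphi)V^H$, over all ordered eigenbases $V$ of $\bar A$. A *tie block* is a maximal set of indices on which the eigenvalues of $\bar A$ are equal.

**Lemma 1.** *There is a profile $(I_K\otimes\bar Q_l)_l$ whose effective channels $I_K\otimes\bar A_l$ satisfy $\bar Q_l\in\mathcal C_l(\bar A_l)$ for all $l$. In a suitable ordered eigenbasis of $\bar A_l$, we have $\bar Q_l=\operatorname{diag}(\psi)$, where on each tie block $\psi$ is nonincreasing and majorized by $\bar\varphi$.*

*Proof.* Each $\mathcal C_l(\bar A)$ is a nonempty compact convex subset of $\{\bar Q\succeq0:\operatorname{tr}\bar Q=1/K\}$. The vector $\bar\varphi$ is continuous in $\bar A$, and limits of ordered eigenbases are ordered eigenbases. By Carathéodory's theorem, $\mathcal C_l$ therefore has a closed graph. Kakutani's theorem gives the profile.

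The matrix $\bar Q_l$ commutes with $\bar A_l$. On each eigenspace, it is a convex combination of unitary conjugates of the corresponding part of $\operatorname{diag}(\bar\varphi)$. Majorization follows because the sum of the $k$ largest eigenvalues is a convex function. ∎

### B. Realization by cyclic delays

We next replace each convex combination by a single best response, using the delays of cyclic delay diversity [8]. We need Horn's theorem [9]: if $\psi$ is majorized by $x$, then some unitary conjugate of $\operatorname{diag}(x)$ has diagonal $\psi$.

**Lemma 2.** *In the basis of Lemma 1, link $l$ has a best response $\hat Q$ to $I_K\otimes\bar A_l$ such that:*

*(a) $\hat Q$ and $I_K\otimes\bar Q_l$ have the same diagonal;*

*(b) $\tau(\hat Q)\preceq\lceil N/K\rceil\,\bar Q_l$, with equality if $K\ge N$.*

*Proof.* Apply Horn's theorem on each tie block. This gives a unitary $V$ that commutes with $\bar A_l$ and for which $V\operatorname{diag}(\bar\varphi)V^H$ has diagonal $\psi$. The matrix

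$$Q^0=\bigoplus_{t=1}^KV\operatorname{diag}\big(\varphi_{(r-1)K+t}\big)_rV^H$$

is a best response. Let $Q^0_{[rs]}$ be its $K\times K$ submatrix for spatial indices $r,s$. This submatrix is diagonal, and $\operatorname{tr}Q^0_{[rr]}=K\psi_r$.

Let $S$ be the cyclic shift and $\Phi$ the unitary Fourier matrix on $\mathbb C^K$. Define

$$\hat Q_{[rs]}=\Phi S^rQ^0_{[rs]}S^{-s}\Phi^H.$$

This conjugates $Q^0$ by a unitary that commutes with $I_K\otimes\bar A_l$, so $\hat Q$ is a best response. The Fourier conjugate of a diagonal matrix has constant diagonal, which proves (a).

Next, $\tau(\hat Q)_{rs}=K^{-1}\operatorname{tr}(S^{r-s}Q^0_{[rs]})$ vanishes unless $r\equiv s\pmod K$. Thus $\tau(\hat Q)$ has diagonal $\psi$ and splits into blocks of size at most $\lceil N/K\rceil$. A positive semidefinite matrix of size $d$ is at most $d$ times its diagonal, which proves (b). ∎

### C. Exact equilibria under private scrambling

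Suppose that each transmitter applies a fresh, independent Haar rotation $T\otimes I$, known only to its own receiver. Equalizers are designed from the interference covariance averaged over the other links' rotations. The resulting *scrambled game* is obtained by replacing $Q_j$ in (1) with $I_K\otimes\tau(Q_j)$.

**Theorem 1.** *Fix $K$ and $N$. Every scrambled game satisfying A1–A3 has a pure NE if and only if $K\ge N$.*

*Proof.* If $K\ge N$, the matrices of Lemma 2 satisfy $\tau(\hat Q_l)=\bar Q_l$. They therefore generate the effective channels to which they are best responses. A counterexample for $K<N$ is given in Appendix C. ∎

## V. A Uniform Approximation Factor

We return to the original game, where a link can exploit any gap left by its interferers. In our construction, each link spends part of its power on the covariance of Lemma 1, which fills these gaps. It spends the rest on a rotated water-filling solution. The rotations must keep the interference small at every receiver simultaneously.

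The next lemma is a unitary version of an argument of K. Ball, extended in [10] and used for majority colourings of digraphs in [11], [12].

**Lemma 3.** *Let $c_{lj}$, $l\ne j$, be continuous nonnegative functions on $U(K)$ with Haar means $\bar c_{lj}$. There are $T_1,\dots,T_L\in U(K)$ such that*

$$\sum_{j\ne l}c_{lj}(T_l^HT_j)\le2\sum_{j\ne l}\bar c_{lj}\quad\text{for all }l.$$

*Proof.* We may assume $\bar c_{lj}>0$, by adding a small constant and using compactness. The Markov chain with transition rates $\bar c_{lj}$ has a stationary law $\pi>0$, so $\sum_j\pi_j\bar c_{jl}=\pi_l\sum_j\bar c_{lj}$.

Choose the $T_l$ to minimize $\sum_l\pi_l\sum_jc_{lj}(T_l^HT_j)$. Replacing one $T_l$ by a Haar matrix cannot lower this sum in expectation. Hence

$$\pi_l\sum_jc_{lj}(T_l^HT_j)+\sum_j\pi_jc_{jl}(T_j^HT_l)\le2\pi_l\sum_j\bar c_{lj}.$$

The second term on the left is nonnegative, and the claim follows. ∎

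**Theorem 2.** *Under A1–A3, the game has a pure $C$-equilibrium with*

$$C=\big(1+\sqrt\Lambda\big)^2,\qquad\Lambda=\min\big\{2\lceil N/K\rceil,\ L,\ e^2\ln^2L\big\}.$$

*In particular, $C=3+2\sqrt2$ whenever $K\ge N$.*

*Proof.* Put $h=\sqrt\Lambda/(1+\sqrt\Lambda)$, so that $1/(1-h)+\Lambda/h=C$.

*Step 1: a reference point.* Apply Lemmas 1 and 2 to the game with direct channels $H_{ll}/\sqrt C$ and cross channels $\sqrt h\,H_{jl}$. We obtain matrices $\bar Q_l$, and best responses $\hat Q_l$ to $A_l^0/C$, where

$$R_l^0=I+h\sum_{j\ne l}H_{jl}(I_K\otimes\bar Q_j)H_{jl}^H,\qquad A_l^0=H_{ll}^H(R_l^0)^{-1}H_{ll}.$$

By (3), there are $F_l,G_l$ with $F_lF_l^H=\hat Q_l$ and

$$D_l^*(A_l^0/C)=\|\Sigma_l-G_lF_l\|_F^2+C\eta_l,\qquad\eta_l=\operatorname{tr}\big(G_l(A_l^0)^{-1}G_l^H\big).\tag{6}$$

We have $\eta_l>0$, since $G_l=0$ is not optimal.

Let $Z_l=(A_l^0)^{-1}H_{ll}^H(R_l^0)^{-1}$, and write $E_{jl}=Z_lH_{jl}=I_K\otimes\bar E_{jl}$. Then $Z_lH_{ll}=I$ and $Z_lR_l^0Z_l^H=(A_l^0)^{-1}$. Consequently,

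$$h\sum_{j\ne l}E_{jl}(I_K\otimes\bar Q_j)E_{jl}^H\preceq(A_l^0)^{-1}.\tag{7}$$

*Step 2: choice of rotations.* We claim that there are unitaries $X_l$ commuting with $A_l^0$ such that

$$\chi_l:=\sum_{j\ne l}\|G_lX_l^HE_{jl}X_jF_j\|_F^2\le\Lambda\eta_l/h\quad\text{for all }l.\tag{8}$$

First take $X_l=T_l\otimes I$ and $c_{lj}(T)=\|G_l(T\otimes\bar E_{jl})F_j\|_F^2$. The Haar mean of this function is

$$\bar c_{lj}=\operatorname{tr}\big(G_lE_{jl}(I_K\otimes\tau(\hat Q_j))E_{jl}^HG_l^H\big).$$

Lemma 2(b) and (7) give $\sum_j\bar c_{lj}\le\lceil N/K\rceil\eta_l/h$. Lemma 3 then gives (8) with $2\lceil N/K\rceil$ in place of $\Lambda$.

Alternatively, let the $X_l$ be diagonal in the bases of Lemma 2, with independent uniform signs as entries. Lemma 2(a) gives $\mathbb E[X_j\hat Q_jX_j^H]=I_K\otimes\bar Q_j$. Conditioning on $X_l$ and using (7), we get $\mathbb E\chi_l\le\eta_l/h$.

The variable $\chi_l$ is a sum of squares of real polynomials of degree two in the signs. Every such polynomial $f$ satisfies $\|f\|_{2q}\le(2q-1)\|f\|_2$ for $q\ge1$, by Bonami's inequality [13, Thm. 9.21]. Minkowski's inequality then yields

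$$\mathbb E\sum_l(h\chi_l/\eta_l)^q\le L(2q-1)^{2q}.$$

So some choice of signs satisfies (8) with $L^{1/q}(2q-1)^2$ in place of $\Lambda$. Taking $q=1$ gives $L$. For $L\ge8$, taking $q=\frac12\ln L$ gives at most $e^2\ln^2L$. For $2\le L\le7$, we already have $L\le e^2\ln^2L$. This proves (8).

*Step 3: the profile.* Define the unit-trace covariances

$$Q_l=h\,(I_K\otimes\bar Q_l)+(1-h)\,X_l\hat Q_lX_l^H.$$

At this profile $R_l\succeq R_l^0$, so $A_l\preceq A_l^0$. Since $Z_l$ is a left inverse of $H_{ll}$, the Gauss–Markov inequality gives

$$A_l^{-1}\preceq Z_lR_lZ_l^H=(A_l^0)^{-1}+(1-h)\sum_{j\ne l}E_{jl}X_j\hat Q_jX_j^HE_{jl}^H.$$

Dropping the first term of $Q_l$ can only increase $D_l$. In (3), use the precoder $\sqrt{1-h}\,X_lF_l$ and the equalizer $G_lX_l^H/\sqrt{1-h}$. By (8) and (6),

$$D_l(Q_l,A_l)\le\|\Sigma_l-G_lF_l\|_F^2+\frac{\eta_l}{1-h}+\chi_l\le D_l^*(A_l^0/C)\le D_l^*(A_l/C).\qquad∎$$

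*Remark 1.* The bound does not involve the signal-to-noise ratio, the interference strength or the semantic condition number. The experiments in [1] use $L=3$ and eight antennas. For these dimensions, Theorem 2 gives $C<7.47$ for every $K$, and $C<5.83$ for $K\ge8$.

## VI. Exact Per-Link Thresholds

Theorem 2 asks every link to accept some regret. Flat links have concave payoffs, and we may instead require them to respond optimally. We now determine exactly what can then be promised to the other links.

For a spectrum $\sigma$ of length $n$, an interval $\mathcal B\subseteq\{1,\dots,n\}$ and $\theta>0$, define

$$W_{\mathcal B}(\theta)=\sum_{m\in\mathcal B}\sigma_m\min(\sigma_m,\theta),\qquad U_{\mathcal B}(\theta)=\frac{\theta\,|\mathcal B|\sum_{m\in\mathcal B}\sigma_m^2}{\sum_{m\in\mathcal B}\max(\sigma_m,\theta)}.$$

By (4), $W_{\mathcal B}$ is the water-filling distortion of the features in $\mathcal B$ over modes of equal gain. The quantity $U_{\mathcal B}$ is their distortion when the same total power is spread uniformly. We write $U_i$ and $W_i$ when $\mathcal B$ is the tail $\{i,\dots,n\}$.

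Call a pair $a,b\ge0$ *admissible* for $\sigma$ if

$$U_i(\theta)\le aW_i(\theta)+b\quad\text{for all }1\le i\le n\text{ and }\theta>0.\tag{9}$$

**Theorem 3.** *(i) Every game satisfying A1–A3 has a pure profile at which $D_l\le aD_l^*+b$ for every link $l$ and every pair $(a,b)$ admissible for $\sigma_l$. At this profile, all flat links play best responses.*

*(ii) Suppose that $a,b\ge0$ is not admissible for $\sigma$. Then there are $\epsilon_0>0$ and a three-link game, in which link 1 has spectrum $\sigma$ and links 2 and 3 are flat, such that no profile satisfies*

$$D_1\le aD_1^*+b,\qquad D_2\le D_2^*+\epsilon_0,\qquad D_3\le D_3^*+\epsilon_0.$$

*One can take $K=1$. If (9) fails for $i=1$, one can take any $K,N$ with $KN=n$.*

*Proof.* See Appendices B and C. ∎

**Corollary 1.** *Let $\kappa=\sigma_1/\sigma_n$, and let $\bar\sigma$ be the mean of the $\sigma_m$. In the sense of Theorem 3, the optimal constants in the guarantees $D\le\alpha D^*$, $p^*\le\beta p$ and $D\le D^*+\varepsilon$ are*

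$$\alpha(\sigma)=\max_i\frac{(n-i+1)\sum_{m\ge i}\sigma_m^2}{\big(\sum_{m\ge i}\sigma_m\big)^2}\le\frac{(\kappa+1)^2}{4\kappa},\qquad\beta(\sigma)=\frac{n\sigma_1^2}{\|\sigma\|^2},$$

$$\varepsilon(\sigma)=\max_{\theta>0}\big[U_1(\theta)-W_1(\theta)\big]\le\sum_m(\sigma_m-\bar\sigma)^2.$$

*Proof.* The Cauchy–Schwarz inequality gives

$$W_i(\theta)\sum_{m\ge i}\max(\sigma_m,\theta)\ge\theta\Big(\sum_{m\ge i}\sigma_m\Big)^2,\tag{10}$$

with equality for $\theta\le\sigma_n$. This proves the formula for $\alpha$. The bound in terms of $\kappa$ is the Kantorovich (Pólya–Szegő) inequality.

The optimal $\beta$ is the supremum of $(\|\sigma\|^2-W_i)/(\|\sigma\|^2-U_i)$. Let $\rho$ be the mean of $\gamma_m=\max(\sigma_m,\theta)/\theta-1$ over the tail. Put $z=\rho/(1+\rho)$ and $w=\sum_{m<i}\sigma_m^2$. Then $\|\sigma\|^2-U_i=(1-z)w+z\|\sigma\|^2$. By Jensen's inequality,

$$\|\sigma\|^2-W_i=w+\sum_{m\ge i}\frac{\sigma_m^2\gamma_m}{1+\gamma_m}\le(1-z)w+zn\sigma_1^2.$$

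So the ratio is at most $\beta(\sigma)$. It tends to this value when $i=1$ and $\theta\uparrow\sigma_1$.

The optimal $\varepsilon$ is the supremum of $U_i-W_i$. On singletons, $U$ and $W$ coincide. Applying (11) of Appendix B to the partition $\{1\},\dots,\{i-1\},\{i,\dots,n\}$ therefore gives $U_i-W_i\le U_1-W_1$. Finally, (10) and $U_1\le\|\sigma\|^2$ give $U_1-W_1\le\|\sigma\|^2-n\bar\sigma^2$. ∎

*Remark 2.* The additive constant is also sharp for the ordinary $\varepsilon$-NE, in which all links have the same tolerance. By (i), every game has a pure $\varepsilon$-NE with $\varepsilon=\max_l\varepsilon(\sigma_l)$. Conversely, let $0\le\varepsilon<\varepsilon(\sigma)$. Multiplying the two flat spectra in (ii) by a large constant produces a game with no $\varepsilon$-NE.

*Remark 3.* For $\sigma=(2,1)$, the constants are $\alpha=10/9$, $\beta=8/5$ and $\varepsilon=13-4\sqrt{10}$. For $\sigma_m=2^{-m}$, the term $i=1$ already gives $\alpha>n/3$. Hence, in a single-antenna network with $K=60$, two optimizing flat links can hold a semantic link above 20 times its best-response distortion, whatever it does. By Theorem 2, the same network has a profile at which every link is within a factor 5.83.

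## VII. Conclusions

The latent space alignment game can lack a pure equilibrium. However, when $K\ge N$ it always has a pure profile within 7.66 dB of equilibrium, and private scrambling restores an exact equilibrium. If flat links respond optimally, the worst-case regret of a semantic link equals the largest gain of water-filling over uniform power on a tail of its spectrum.

These are existence results, and we do not claim that iterative water-filling reaches the profiles constructed. The best uniform factor for $K\ge N$ lies between $4/3$ and $3+2\sqrt2$, and its value remains open. We also do not know whether an absolute constant suffices when $K<N$.

## Appendix A: Proof of Proposition 1

Take link indices modulo 3. Let every spectrum be $(1,\varsigma)$, and choose scalar channels so that $A_l=(I+gQ_{l-1})^{-1}$. Suppose that, for some $C<4/3$, a $C$-equilibrium exists for all $g>0$ and $0<\varsigma\le1$.

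Let $\varsigma\to0$ along a subsequence. For each $g$, this gives a profile with $\lambda_{\max}(Q_lA_l)\ge\lambda_{\max}(A_l)/C$. In particular, $\lambda_{\max}(Q_l)\ge1/C$.

Now let $g\to\infty$ along a subsequence. Write the limiting covariances as $Q_l=a_l(\Pi_l+t_l\Pi_l^\perp)$, where $\Pi_l$ is a rank-one projector, $0\le t_l\le1$ and $0<a_l\le1/(1+t_l)$. The matrix $A_l/\lambda_{\max}(A_l)$ tends to $\Pi_{l-1}^\perp+t_{l-1}\Pi_{l-1}$. Hence

$$M_l=(\Pi_l+t_l\Pi_l^\perp)(\Pi_{l-1}^\perp+t_{l-1}\Pi_{l-1})$$

has an eigenvalue greater than $\frac34(1+t_l)$. Both of its eigenvalues lie in $[0,1]$, so $t_l<1/3$.

Put $x_l=\operatorname{tr}(\Pi_l\Pi_{l-1})$. Computing the trace and determinant of $M_l$ gives

$$x_l(1-t_l)(1-t_{l-1})=\det(I-M_l)<\frac{1-3t_l}{4}.$$

On $[0,1/3]$, we have $(1-3t)/(1-t)\le1-2t$ and $1/(1-t)\le1+\frac32t$. Therefore $4x_l<1-2t_l+\frac32t_{l-1}$, and summing gives $\sum_lx_l<3/4$.

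On the other hand, $\sum_l\Pi_l$ is a $2\times2$ Hermitian matrix of trace 3. Hence $3+2\sum_lx_l=\operatorname{tr}[(\sum_l\Pi_l)^2]\ge9/2$, a contradiction. ∎

## Appendix B: Proof of Theorem 3(i)

We first show that, for any partition of $\{i,\dots,n\}$ into intervals $\mathcal B$,

$$\sum_{\mathcal B}U_{\mathcal B}(\theta)\le U_i(\theta).\tag{11}$$

Put $x_m=\max(\sigma_m,\theta)$. Both $x_m$ and $\sigma_m^2/x_m$ are nonincreasing. So are the block means $\bar x_{\mathcal B}$ and the ratios $r_{\mathcal B}=\sum_{\mathcal B}\sigma_m^2/\sum_{\mathcal B}x_m$. Chebyshev's sum inequality gives

$$\Big(\sum_{\mathcal B}|\mathcal B|r_{\mathcal B}\Big)\Big(\sum_{\mathcal B}|\mathcal B|\bar x_{\mathcal B}\Big)\le(n-i+1)\sum_{m\ge i}\sigma_m^2.$$

Since $U_{\mathcal B}=\theta|\mathcal B|r_{\mathcal B}$, this is (11).

Now regard the $H_{jl}$ as the channels of a game with one channel use, and take the profile of Lemma 1. Fix a link. By rearrangement,

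$$D\le f(\psi):=\sum_m\frac{\sigma_m^2}{1+\lambda_m\psi_m}.$$

The vector $\psi$ lies in the polytope of vectors that are nonincreasing and majorized by $\varphi$ on each tie block. Since $f$ is convex, it suffices to bound $f$ at a vertex $\psi$.

Within a tie block, $\varphi$ is nonincreasing and the partial sums $d_j$ of $\varphi-\psi$ are nonnegative. The sequence $d_j$ is concave along each maximal run of equal entries of $\psi$. Suppose that $d_j>0$ at the boundary between two runs. Then $d$ is positive strictly between the outer ends of these runs. A small amount of power can be moved uniformly from either run to the other within the polytope, which is impossible at a vertex.

A vertex is therefore obtained by averaging $\varphi$ over intervals $\mathcal B$ that refine the tie blocks. Let $\theta_{\mathcal B}$ be the common value of $\theta_m$ on $\mathcal B$. These values are nondecreasing, and (4) gives

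$$f(\psi)-aD^*=\sum_{\mathcal B}\Delta_{\mathcal B}(\theta_{\mathcal B}),\qquad\Delta_{\mathcal B}=U_{\mathcal B}-aW_{\mathcal B}.$$

Let $j$ be the last index with $\theta_j<\sigma_j$. Put $\theta^*=\max(\theta_j,\sigma_{j+1})$, with $\sigma_{n+1}=0$, so that $\theta^*\le\sigma_j$. We have $\Delta_{\mathcal B}(\theta_{\mathcal B})=t_{\mathcal B}\Delta_{\mathcal B}(\theta^*)$, where $t_{\mathcal B}$ is as follows.

- If $\mathcal B\subseteq\{1,\dots,j\}$, then $\Delta_{\mathcal B}(\theta)$ is proportional to $\theta$ on $(0,\theta^*]$. Take $t_{\mathcal B}=\theta_{\mathcal B}/\theta^*$.
- If $\mathcal B$ contains both $j$ and $j+1$, then $\theta_{\mathcal B}=\theta^*$. Take $t_{\mathcal B}=1$.
- If $\mathcal B$ lies after $j$, then $U_{\mathcal B}=W_{\mathcal B}=\sum_{\mathcal B}\sigma_m^2$ at both levels. Take $t_{\mathcal B}=1$.

The numbers $t_{\mathcal B}\in(0,1]$ are nondecreasing. For each $t$, the intervals with $t_{\mathcal B}>t$ therefore partition a tail, unless there are none. By (11) and (9),

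$$f(\psi)-aD^*=\int_0^1\sum_{\mathcal B:\,t_{\mathcal B}>t}\Delta_{\mathcal B}(\theta^*)\,dt\le b.$$

For a flat spectrum $U_i=W_i$, so $(1,0)$ is admissible and the link plays a best response. ∎

## Appendix C: The Converse Statements

Both converses use two flat links that return a copy of a covariance as interference. Using players as gates is standard in the complexity theory of equilibria [14]. For a $k\times k$ matrix $Y$, write $Y^\circ=Y-(\operatorname{tr}Y)I/k$.

**Lemma 4.** *Fix $k\ge1$ and $0<\delta<1$. Suppose that two flat links of dimension $k$ play best responses to*

$$A_2^{-1}=\epsilon^{-1}I+\tfrac2kY,\qquad A_3^{-1}=\epsilon^{-1}I+2k(1-\delta)Q_2.$$

*Then, as $\epsilon\to0$, uniformly over $Y\succeq0$ with $\operatorname{tr}Y\le1$,*

$$Q_3=I/k+(1-\delta)Y^\circ+O(\epsilon).$$

*In particular, $Q_3\succeq(1-\delta)Y$ for small $\epsilon$.*

*Proof.* A flat link minimizes the strictly convex function $\operatorname{tr}(I+A^{1/2}QA^{1/2})^{-1}$, so its best response is unique. Write $M=A^{-1}$. By (4), the best response equals

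$$\frac{1+\operatorname{tr}M}{\operatorname{tr}M^{1/2}}\,M^{1/2}-M$$

whenever this matrix is positive definite. For $M=\epsilon^{-1}I+X$ with $X$ bounded, we have $M^{1/2}=\epsilon^{-1/2}(I+\epsilon X/2+O(\epsilon^2))$. The displayed matrix is then $I/k-X^\circ/2+O(\epsilon)$.

For link 2, the leading term is $I/k-Y^\circ/k\succeq I/k^2$. For link 3, it is $I/k+(1-\delta)Y^\circ\succeq(1-\delta)Y+\delta I/k$. Both are uniformly positive definite, which proves the lemma. ∎

Any relation $A_l^{-1}=xI+EQ_jE^H$ with $x>0$ is realized by $H_{ll}=x^{-1/2}I$ and $H_{jl}=x^{-1/2}E$, with the other cross channels zero.

**Proof of Theorem 3(ii).** Choose $i$ and $\theta$ violating (9). Both sides are continuous, and constant for $\theta\ge\sigma_i$, so we may assume $\theta<\sigma_i$. Put $k=n-i+1$, and define $\rho>0$ by

$$1+\rho=\frac1{k\theta}\sum_{m\ge i}\max(\sigma_m,\theta).$$

Let $J$ be the $k\times n$ matrix that selects the last $k$ coordinates. Use the links of Lemma 4 with $Y=JQ_1J^H$, and set

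$$A_1^{-1}=\delta I+\rho^{-1}J^HQ_3J.\tag{12}$$

If $i=1$, all channels are multiples of the identity, so any factorization $n=KN$ is allowed.

For each $\delta$, choose $\epsilon$ small enough for Lemma 4. Suppose that links 2 and 3 play best responses. Every vector $x$ supported on the last $k$ coordinates then satisfies $x^HQ_1x\le\frac{\rho}{1-\delta}x^HA_1^{-1}x$. The Courant–Fischer theorem gives $\gamma_i\le\rho/(1-\delta)$. Hence

$$D_1\ge\frac{\sum_{m\ge i}\sigma_m^2}{1+\rho/(1-\delta)}=U_i(\theta)-o(1)\qquad(\delta\to0).$$

By (3), $D_1^*$ is a concave and unitarily invariant function of $A_1^{-1}$. Averaging over rotations of the last $k$ coordinates shows that it can only increase if $Q_3$ is replaced by $I/k$ in (12).

After this replacement, the first $i-1$ gains equal $1/\delta$ and the others tend to $k\rho$. Give power $\sqrt\delta$ to each of the first $i-1$ modes. Divide the rest among the tail in proportion to $\max(\sigma_m,\theta)/\theta-1$. This gives $D_1^*\le W_i(\theta)+o(1)$.

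Both estimates are uniform in $Q_1$. For small $\delta$, we conclude that $D_1>aD_1^*+b$ whenever links 2 and 3 play best responses. The continuous function $\max_{j=2,3}(D_j-D_j^*)$ is therefore positive on the compact set $\{D_1\le aD_1^*+b\}$. It exceeds some $\epsilon_0>0$ throughout that set. ∎

**Necessity in Theorem 1.** Let $K<N$. Take the scrambled version of the same network, with $k=n=KN$, $J=I$, $\rho=1$ and $\delta=1/2$. Give link 1 a spectrum with $\sigma_2\le\sigma_1/3$, and suppose that an NE exists.

Link 2 sees $Y=I_K\otimes\tau(Q_1)$. The best responses of links 2 and 3 have the same Kronecker form, so scrambling leaves them unchanged and Lemma 4 applies.

By (12), the largest eigenvalue of $A_1$ satisfies $\lambda_1\le2$. Hence $\sigma_2^2\lambda_2\le\sigma_1^2\lambda_1/(1+\lambda_1)^2$, and water-filling puts all the power on the first mode. Uniqueness of the allocation forces $\gamma_1=\lambda_1$ and $\gamma_2=0$. Thus $Q_1=ff^H$, where $f$ minimizes $f^HQ_3f$ over unit vectors.

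We have $f^HYf=K\operatorname{tr}[\tau(Q_1)^2]\ge1/n$. However, $\tau(Q_1)$ has rank at most $K<N$, so $Yg=0$ for some unit vector $g$. For small $\epsilon$, Lemma 4 gives

$$f^HQ_3f-g^HQ_3g\ge\frac1{2n}-O(\epsilon)>0,$$

which contradicts the minimality of $f$. ∎

## References

[1] G. Di Poce, M. Merluzzi, E. Calvanese Strinati, and P. Di Lorenzo, "Game-theoretic latent space alignment for multi-user semantic MIMO communications," arXiv:2606.12005, 2026.

[2] H. Sampath, P. Stoica, and A. Paulraj, "Generalized linear precoder and decoder design for MIMO channels using the weighted MMSE criterion," *IEEE Trans. Commun.*, vol. 49, no. 12, 2001.

[3] G. Scutari, D. P. Palomar, and S. Barbarossa, "The MIMO iterative waterfilling algorithm," *IEEE Trans. Signal Process.*, vol. 57, no. 5, 2009.

[4] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, 1965.

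[5] C. W. Sung and K. K. Leung, "On the stability of distributed sequence adaptation for cellular asynchronous DS-CDMA systems," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[6] S. Buzzi and A. Zappone, "Potential games for energy-efficient resource allocation in multipoint-to-multipoint CDMA wireless data networks," arXiv:1105.2017, 2011.

[7] K. Liu, N. Oudjane, and C. Wan, "Approximate Nash equilibria in large nonconvex aggregative games," arXiv:2011.12604, 2020.

[8] A. Dammann and S. Kaiser, "Standard conformable antenna diversity techniques for OFDM and its application to the DVB-T system," in *Proc. IEEE GLOBECOM*, 2001.

[9] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *Amer. J. Math.*, vol. 76, 1954.

[10] N. Alon, "Splitting digraphs," *Combin. Probab. Comput.*, vol. 15, pp. 933–937, 2006.

[11] F. Knox and R. Šámal, "Linear bound for majority colourings of digraphs," arXiv:1701.05715, 2017.

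[12] A. Girão, T. Kittipassorn, and K. Popielarz, "Generalised majority colourings of digraphs," arXiv:1701.03780, 2017.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[14] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.*, vol. 39, no. 1, 2009.
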